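# On Untying Random Deep Autoencoders: An Exact Representation and a Short Proof of the Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Li & Nguyen (2019) that describes every layer of a wide weight-tied autoencoder with Gaussian weights. The assumptions and the test functions are theirs. We sample the encoder's activations first and the weights afterwards. At every finite width, this turns the tied decoder into an untied one with a scalar skip connection at each layer. Three random scalars per layer remain, and the law of large numbers gives their limits. The proof needs no random matrix bound, no Stein's lemma and no state evolution theorem.

## 1 Introduction

A weight-tied autoencoder decodes with the transposes of the matrices it encodes with. With random weights it is a basic model of how far a deep network can be reversed (Arora et al. (2015)). Random feedforward networks are easy to analyze because each layer meets a fresh matrix (Poole et al. (2016)), and tying destroys this independence. Li & Nguyen (2019) nonetheless obtained an exact high-dimensional description: each decoder layer behaves like a multiple of the matching encoder activation plus Gaussian noise. Their study of phase transitions and of initialization rests on this theorem.

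We reprove the theorem by answering three questions:

- Can the tying be removed before any limit is taken? It can. The tied network has exactly the law of an untied network with skip connections (Proposition 4).

- What must be known about the inner layers in order to analyze an outer one? Two empirical averages of one vector suffice, and they obey the ordinary law of large numbers (Corollary 5). The inner network need not be controlled as a map.

- Do the biases need a separate argument? They do not. The encoder bias is one more column of the weight matrix, and the decoder bias merges with the noise.

The Gaussian fact we start from is old: a Gaussian matrix acts independently on a direction and on its orthogonal complement. It underlies the conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011), which Li & Nguyen also use. Generating a matrix around its action on a given vector is the deferred-decision idea of Lu (2021, Eq. (11)). The closest statement we know to Proposition 4 is Proposition 4.1 of Yao et al. (2025), a finite-width representation of backpropagation in bias-free residual networks. There the term caused by weight reuse vanishes in the wide limit at initialization, whereas here it is the signal. Treating a bias as a column is folklore. Our contribution is to arrange these ideas so that most of the original proof becomes unnecessary (Section 3).

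Among other recent works, Mosig García (2026) proves convergence rates for backward passes that satisfy gradient independence, and Berlyand et al. (2026) study fixed points of random autoencoders with untied weights. Neither setting contains the model considered here.

## 2 Setting and Main Theorem

### 2.1 Setting and Assumptions

For $\mathbf u\in\mathbb R^m$, let $\|\mathbf u\|$ be the Euclidean norm and let $|\mathbf u|=\|\mathbf u\|/\sqrt m$. A vector or matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. Scalar functions act on vectors entrywise.

Fix $L\ge1$. From a deterministic input $\mathbf x_0=\mathbf x\in\mathbb R^{n_0}$, the encoder and the decoder compute
$$
\mathbf x_\ell=\mathbf W_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+\mathbf b_\ell,\qquad
\hat{\mathbf x}_\ell=\mathbf W_\ell^\top\varphi_\ell(\hat{\mathbf x}_{\ell+1})+\mathbf v_\ell,\qquad 1\le\ell\le L,
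$$
where $\hat{\mathbf x}_{L+1}=\mathbf x_L$. The output is $\hat{\mathbf x}=\varphi_0(\hat{\mathbf x}_1)$.

The entries of $\mathbf W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $\mathbf b_\ell\in\mathbb R^{n_\ell}$ and $\mathbf v_\ell\in\mathbb R^{n_{\ell-1}}$ are independent centered Gaussians, with variances $\sigma_{W,\ell}^2/n_{\ell-1}$, $\sigma_{b,\ell}^2$ and $\sigma_{v,\ell}^2$ respectively. The constants $\sigma_{W,\ell}>0$ and $\sigma_{b,\ell},\sigma_{v,\ell}\ge0$ are fixed. The dimensions and the input depend on an index $n\to\infty$. We assume:

- $n_\ell\to\infty$ and $n_\ell/n_{\ell-1}\to\alpha_\ell\in(0,\infty)$;
- all $\sigma_\ell$ and $\varphi_\ell$ are Lipschitz, and $\mathbb E\{\sigma_\ell(\tau z)^2\}>0$ for $\tau>0$ and $z\sim\mathcal N(0,1)$;
- $\bar\tau_0=|\sigma_0(\mathbf x)|$ has a limit in $(0,\infty)$.

### 2.2 Main Theorem

The idea is visible in $\mathbf W^\top\varphi(\mathbf W\mathbf x)$ when $\mathbf x$ lies on the first coordinate axis. The encoder then reads only the first column of $\mathbf W$. The first output entry is a sum of i.i.d. terms, and it carries the signal. The other entries come from unread columns, so given the first column they are exactly Gaussian noise. We shall put every layer of the deep network in this position.

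Let $z,z'$ be independent $\mathcal N(0,1)$ variables. Define
$$
\bar\tau_1^2=\sigma_{W,1}^2\bar\tau_0^2+\sigma_{b,1}^2,\qquad
\bar\tau_\ell^2=\sigma_{W,\ell}^2\,\mathbb E\{\sigma_{\ell-1}(\bar\tau_{\ell-1}z)^2\}+\sigma_{b,\ell}^2\quad(2\le\ell\le L).
$$
Starting from $H_L(z,z')=\varphi_L(\bar\tau_Lz)$, define for $\ell=L,\dots,1$
$$
\gamma_{\ell+1}=\frac{\mathbb E\{zH_\ell(z,z')\}}{\bar\tau_\ell},\qquad
\rho_{\ell+1}=\mathbb E\{H_\ell(z,z')^2\},
$$
$$
c_\ell=\alpha_\ell\sigma_{W,\ell}^2\gamma_{\ell+1},\qquad
d_\ell=\sqrt{\alpha_\ell\sigma_{W,\ell}^2\rho_{\ell+1}+\sigma_{v,\ell}^2},
$$
and, when $\ell\ge2$,
$$
H_{\ell-1}(z,z')=\varphi_{\ell-1}\big(c_\ell\,\sigma_{\ell-1}(\bar\tau_{\ell-1}z)+d_\ell z'\big).
$$

A sequence of functions $\phi=\phi_n:\mathbb R^{m(n)}\to\mathbb R$ is *uniformly pseudo-Lipschitz* if, with $C$ independent of $n$,
$$
|\phi(\mathbf u)-\phi(\mathbf u')|\le C\,(1+|\mathbf u|+|\mathbf u'|)\,|\mathbf u-\mathbf u'|.\tag{1}
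$$
We write $\mathbf X\cong\mathbf Y$ if $\phi(\mathbf X)-\mathbb E\phi(\mathbf Y)\to0$ in probability for every such sequence.

**Theorem 1** (Li & Nguyen (2019)). *Under the assumptions of Section 2.1, the following hold, where $\mathbf z,\mathbf z'$ are independent standard Gaussian vectors of the appropriate dimension.*

*(a) For $1\le\ell\le L$, we have $\mathbf x_\ell\cong\bar\tau_\ell\mathbf z$.*

*(b) For $2\le\ell\le L$,*
$$
\hat{\mathbf x}_\ell\cong c_\ell\,\sigma_{\ell-1}(\bar\tau_{\ell-1}\mathbf z)+d_\ell\mathbf z'.
$$
*Also, for $1\le\ell\le L$ and $\mathbf z'$ independent of $\mathbf x_{\ell-1}$,*
$$
\hat{\mathbf x}_\ell\cong c_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+d_\ell\mathbf z'.
$$

*(c) The output satisfies $\hat{\mathbf x}\cong\varphi_0\big(c_1\sigma_0(\mathbf x)+d_1\mathbf z'\big)$.*

The complete proof is in Appendix A.

*Remark 2.* The scalars $\bar\tau_\ell,\gamma_\ell,\rho_\ell$ are those of Li & Nguyen. Their recursion for $\gamma_\ell,\rho_\ell$ is printed for $\ell=L-1,\dots,2$. It must start at $\ell=L$, as it does in their proof and above.

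*Remark 3.* The scalars depend on $n$ through $\bar\tau_0$. By induction and dominated convergence they are continuous functions of $\bar\tau_0\in(0,\infty)$, with $\bar\tau_\ell>0$. Hence they all have finite limits, and the limit of each $\bar\tau_\ell$ is positive. We discard the finitely many $n$ with $\bar\tau_0=0$.

## 3 A Comparison with Earlier Proofs

**The original proof.** Li & Nguyen first prove a limit theorem for one tied layer wrapped around an arbitrary uniformly Lipschitz map. They then take that map to be the inner network. The inner network is random and does not act entrywise, so its Lipschitz constant must be controlled, and averages involving it need a concentration inequality.

We remove all the matrices by an identity before approximating anything. No error is ever multiplied by a matrix, and every average in the induction reduces to an average of i.i.d. scalars. The table shows what this saves; its middle column uses their numbering.

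| Ingredient | Li & Nguyen, Appendix A | This proof |
|---|---|---|
| Splitting a Gaussian matrix along one direction | Proposition 5, Step 1 | Eq. (5) |
| Limit theorem for a non-separable inner map | Proposition 5, Corollary 6 | not needed |
| Spectral norm bounds for Gaussian matrices | Proposition 5, Lemma 8 | not needed |
| Lipschitz events on a joint space for all $n$ | Lemma 8, final induction | not needed |
| Stein's lemma, to absorb the bias | Corollary 6 | not needed |
| Gaussian concentration | six explicit uses, feeding the induction | one use, after the induction |

Some concentration statement is unavoidable. Since $\mathbf x_1$ is exactly Gaussian, Claim (a) for $\ell=1$ is itself such a statement.

**Proofs through general theorems.** Yang (2019, Section 2.2 and Appendix D.6) obtains a version of Theorem 1 for polynomially bounded activations from his master theorem for tensor programs with transposes. That theorem concerns averages over coordinates rather than all the test functions in Eq. (1), and its proof handles arbitrarily many uses of each matrix. Non-separable iterations are covered by the state evolution theorems of Berthier et al. (2017) and Gerbelot & Berthier (2021), and by the coupling of Reeves (2025), which needs a stability estimate for the iteration. A derivation from any of these must encode the autoencoder as an instance and then rely on the proof of the general theorem. We use none of them.

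## 4 Discussion

For a single input, tying a layer amounts to adding one skip connection with an explicit scalar weight, and Theorem 1 is the resulting law of large numbers. The representation holds at every width and depth, for arbitrary measurable activations. It may therefore be useful in the regime $L=o(\log n)$ that Li & Nguyen mention, which we do not treat. It relies on Gaussian weights, and so does not address their universality conjecture.

## A Proof of Theorem 1

### A.1 Definitions and Notations

Put $\mathbf h_\ell=\varphi_\ell(\hat{\mathbf x}_{\ell+1})$ and $\beta_\ell=\sigma_{W,\ell}^2n_\ell/n_{\ell-1}$, so that $\beta_\ell\to\alpha_\ell\sigma_{W,\ell}^2$. Constants $C$ do not depend on $n$. For random vectors or scalars, $\mathbf X\simeq\mathbf Y$ means that $|\mathbf X-\mathbf Y|\to0$ in probability. We use two elementary rules.

*Substitution.* The relation $\simeq$ is preserved by sums and by Lipschitz activations. It is also preserved by products of a scalar and a vector, provided both are bounded in probability in the norm $|\cdot|$.

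*Law of large numbers.* Let $\mathbf z,\mathbf z'\in\mathbb R^m$ be independent standard Gaussian vectors, with $m\to\infty$. Let $f,g:\mathbb R^2\to\mathbb R$ be continuous, possibly dependent on $n$, and bounded in absolute value by $C(1+|z|+|z'|)$. Then
$$
\mathbf X\simeq f(\mathbf z,\mathbf z'),\quad \mathbf Y\simeq g(\mathbf z,\mathbf z')
\quad\Longrightarrow\quad
\frac{\langle\mathbf X,\mathbf Y\rangle}{m}\simeq\mathbb E\{f(z,z')g(z,z')\}.\tag{2}
$$
Indeed, by Cauchy–Schwarz we may replace $\mathbf X,\mathbf Y$ with $f(\mathbf z,\mathbf z'),g(\mathbf z,\mathbf z')$. This leaves an average of $m$ i.i.d. terms of bounded variance.

### A.2 Outline of the Proof of Theorem 1

The theorem concerns only the law of the network, so we may realize the weights however we like. The first result is an identity at finite width.

**Proposition 4.** *For each $n$, the autoencoder can be realized so that, for $1\le\ell\le L$,*
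$$
\mathbf x_\ell=t_\ell\mathbf z_\ell,\qquad
\hat{\mathbf x}_\ell=\lambda_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+r_\ell\mathbf z'_\ell.\tag{3}
$$
*Here $\mathbf z_1,\dots,\mathbf z_L$ are independent standard Gaussian vectors, and each $\mathbf z'_\ell$ is standard Gaussian and independent of $(\mathbf z_1,\dots,\mathbf z_L)$. The scalars $t_\ell,r_\ell\ge0$ and $\lambda_\ell$ are given by*
$$
t_\ell^2=\sigma_{W,\ell}^2|\sigma_{\ell-1}(\mathbf x_{\ell-1})|^2+\sigma_{b,\ell}^2,\qquad
r_\ell^2=\beta_\ell|\mathbf h_\ell|^2+\sigma_{v,\ell}^2,\qquad
\lambda_\ell=\frac{\beta_\ell}{t_\ell}\left(\frac{\langle\mathbf z_\ell,\mathbf h_\ell\rangle}{n_\ell}-\frac{|\mathbf h_\ell|\,\xi_\ell}{\sqrt{n_\ell}}\right),\tag{4}
$$
*where $\xi_\ell\sim\mathcal N(0,1)$, and $1/t_\ell$ is read as $0$ when $t_\ell=0$.*

No independence is claimed or needed for $\xi_\ell$. The law of large numbers now replaces $t_\ell,\lambda_\ell,r_\ell$ with $\bar\tau_\ell,c_\ell,d_\ell$.

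**Corollary 5.** *In this realization, for $1\le\ell\le L$,*
$$
\mathbf x_\ell\simeq\bar\tau_\ell\mathbf z_\ell,\qquad
\hat{\mathbf x}_\ell\simeq c_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+d_\ell\mathbf z'_\ell.
$$

Theorem 1 follows by applying a test function to both sides.

### A.3 Proof of Proposition 4

Let $\mathbf z_\ell\in\mathbb R^{n_\ell}$ and $\mathbf B_\ell\in\mathbb R^{n_\ell\times(n_{\ell-1}+1)}$ be standard Gaussian, let $\mathbf v_\ell$ be as in Section 2.1, and take all of these independent. Put $s_\ell=\sigma_{W,\ell}/\sqrt{n_{\ell-1}}$. Write $\mathbf M^-$ for a matrix $\mathbf M$ without its last column.

**Step 1: the activations.** Starting from $\mathbf x_0=\mathbf x$, define
$$
\mathbf u_\ell=\big(s_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1}),\ \sigma_{b,\ell}\big)\in\mathbb R^{n_{\ell-1}+1},\qquad
t_\ell=\|\mathbf u_\ell\|,\qquad \mathbf x_\ell=t_\ell\mathbf z_\ell.
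$$
Let $\mathbf e_\ell=\mathbf u_\ell/t_\ell$, or $\mathbf e_\ell=(0,\dots,0,1)$ if $t_\ell=0$.

**Step 2: the weights.** Define
$$
\mathbf G_\ell=\mathbf z_\ell\mathbf e_\ell^\top+\mathbf B_\ell(\mathbf I-\mathbf e_\ell\mathbf e_\ell^\top).\tag{5}
$$
Fixing $(\mathbf z_k,\mathbf B_k)_{k<\ell}$ fixes $\mathbf e_\ell$ and $\mathbf G_1,\dots,\mathbf G_{\ell-1}$. The rows of $\mathbf G_\ell$ are then independent centered Gaussians with covariance $\mathbf e_\ell\mathbf e_\ell^\top+(\mathbf I-\mathbf e_\ell\mathbf e_\ell^\top)=\mathbf I$. So $\mathbf G_1,\dots,\mathbf G_L$ are independent standard Gaussian matrices, and they are independent of the decoder biases.

Let $\mathbf W_\ell=s_\ell\mathbf G_\ell^-$, and let $\mathbf b_\ell$ be $\sigma_{b,\ell}$ times the last column of $\mathbf G_\ell$. These parameters have the joint law required in Section 2.1. Their encoder outputs are the vectors of Step 1, because
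$$
\mathbf W_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+\mathbf b_\ell=\mathbf G_\ell\mathbf u_\ell=t_\ell\mathbf z_\ell.
$$

**Step 3: the decoder.** The first $n_{\ell-1}$ entries of $\mathbf e_\ell$ form the vector $s_\ell\sigma_{\ell-1}(\mathbf x_{\ell-1})/t_\ell$. Substituting Eq. (5) into $\hat{\mathbf x}_\ell=\mathbf W_\ell^\top\mathbf h_\ell+\mathbf v_\ell$ gives
$$
\hat{\mathbf x}_\ell=
\underbrace{\frac{s_\ell^2}{t_\ell}\,\langle\mathbf z_\ell-\mathbf B_\ell\mathbf e_\ell,\ \mathbf h_\ell\rangle\,\sigma_{\ell-1}(\mathbf x_{\ell-1})}_{\text{skip connection}}
+\underbrace{s_\ell(\mathbf B_\ell^-)^\top\mathbf h_\ell+\mathbf v_\ell}_{\text{untied layer}}.\tag{6}
$$
Let $\mathcal F_\ell$ be generated by $\mathbf z_1,\dots,\mathbf z_L$ and $(\mathbf B_k,\mathbf v_k)_{k>\ell}$. The objects of Step 1, and hence $\mathbf h_L$, are functions of $\mathbf z_1,\dots,\mathbf z_L$. By Eq. (6) and downward induction, $\mathbf h_\ell$ is $\mathcal F_\ell$-measurable. The pair $(\mathbf B_\ell,\mathbf v_\ell)$ is independent of $\mathcal F_\ell$. Therefore, given $\mathcal F_\ell$,
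$$
s_\ell(\mathbf B_\ell^-)^\top\mathbf h_\ell+\mathbf v_\ell\sim\mathcal N(0,r_\ell^2\mathbf I),\qquad
\langle\mathbf B_\ell\mathbf e_\ell,\mathbf h_\ell\rangle\sim\mathcal N(0,\|\mathbf h_\ell\|^2),
$$
where $r_\ell^2=s_\ell^2\|\mathbf h_\ell\|^2+\sigma_{v,\ell}^2$.

Write these two quantities as $r_\ell\mathbf z'_\ell$ and $\|\mathbf h_\ell\|\xi_\ell$. If the corresponding variance vanishes, take the first row of $\mathbf B_\ell^-$ for $\mathbf z'_\ell$, or its first entry for $\xi_\ell$. Then each of $\mathbf z'_\ell$ and $\xi_\ell$ is standard Gaussian and independent of $\mathcal F_\ell$. Since $n_\ell s_\ell^2=\beta_\ell$, we obtain Eq. (3) and (4). $\square$

### A.4 Proof of Corollary 5

**Encoder.** We have $t_1=\bar\tau_1$. If $t_\ell\simeq\bar\tau_\ell$, then $\mathbf x_\ell\simeq\bar\tau_\ell\mathbf z_\ell$. For $\ell<L$, Eq. (2) then gives $|\sigma_\ell(\mathbf x_\ell)|^2\simeq\mathbb E\{\sigma_\ell(\bar\tau_\ell z)^2\}$, so $t_{\ell+1}\simeq\bar\tau_{\ell+1}$ by Eq. (4). This proves the first claim.

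**Decoder.** We show by downward induction that
$$
\mathbf h_\ell\simeq H_\ell(\mathbf z_\ell,\mathbf z'_{\ell+1}).\tag{7}
$$
For $\ell=L$ the second argument plays no role, and Eq. (7) reads $\varphi_L(\mathbf x_L)\simeq\varphi_L(\bar\tau_L\mathbf z_L)$, which holds by the first claim.

Suppose Eq. (7) holds at $\ell$. By Eq. (2),
$$
\frac{\langle\mathbf z_\ell,\mathbf h_\ell\rangle}{n_\ell}\simeq\bar\tau_\ell\gamma_{\ell+1},\qquad |\mathbf h_\ell|^2\simeq\rho_{\ell+1}.
$$
In particular $|\mathbf h_\ell|\xi_\ell/\sqrt{n_\ell}\simeq0$. Since $t_\ell\simeq\bar\tau_\ell$ and $\bar\tau_\ell$ has a positive limit, Eq. (4) gives $\lambda_\ell\simeq c_\ell$ and $r_\ell\simeq d_\ell$. Both $|\mathbf z'_\ell|$ and $|\sigma_{\ell-1}(\mathbf x_{\ell-1})|\le t_\ell/\sigma_{W,\ell}$ are bounded in probability, so Eq. (3) yields
$$
\hat{\mathbf x}_\ell\simeq c_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+d_\ell\mathbf z'_\ell.
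$$
This is the second claim at $\ell$. If $\ell\ge2$, substituting $\mathbf x_{\ell-1}\simeq\bar\tau_{\ell-1}\mathbf z_{\ell-1}$ and applying $\varphi_{\ell-1}$ gives Eq. (7) at $\ell-1$. $\square$

### A.5 Proof of Theorem 1

To pass from $\simeq$ to $\cong$ we use a classical form of the Gaussian Poincaré inequality. For completeness we include the proof of Maurey and Pisier (Pisier (1986)).

**Lemma 6.** *If $\mathbf g\in\mathbb R^N$ is standard Gaussian and $\psi:\mathbb R^N\to\mathbb R$ is locally Lipschitz with polynomial growth, then $\mathbb E|\psi(\mathbf g)-\mathbb E\psi(\mathbf g)|\le\frac\pi2\,\mathbb E\|\nabla\psi(\mathbf g)\|$.*

*Proof.* Let $\mathbf g'$ be an independent copy of $\mathbf g$, and let $\mathbf g_\theta=\mathbf g\sin\theta+\mathbf g'\cos\theta$. For each $\theta$, the vector $\mathbf g_\theta$ and its derivative $\dot{\mathbf g}_\theta$ are independent and standard Gaussian. Since $\psi$ is differentiable almost everywhere, the chain rule applies almost surely at almost every $\theta$. Thus
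$$
\mathbb E|\psi(\mathbf g)-\mathbb E\psi(\mathbf g)|
\le\mathbb E|\psi(\mathbf g)-\psi(\mathbf g')|
\le\int_0^{\pi/2}\mathbb E|\langle\nabla\psi(\mathbf g_\theta),\dot{\mathbf g}_\theta\rangle|\,d\theta
\le\frac\pi2\,\mathbb E\|\nabla\psi(\mathbf g)\|.\qquad\square
$$

We now prove the theorem. By Corollary 5 and substitution,
$$
\begin{aligned}
\mathbf x_\ell&\simeq\bar\tau_\ell\mathbf z_\ell, &
\hat{\mathbf x}_\ell&\simeq c_\ell\,\sigma_{\ell-1}(\bar\tau_{\ell-1}\mathbf z_{\ell-1})+d_\ell\mathbf z'_\ell\quad(\ell\ge2),\\
\hat{\mathbf x}_1&\simeq c_1\sigma_0(\mathbf x)+d_1\mathbf z'_1, &
\hat{\mathbf x}&\simeq\varphi_0\big(c_1\sigma_0(\mathbf x)+d_1\mathbf z'_1\big).
\end{aligned}
$$
Each relation has the form $\mathbf X\simeq\mathbf Y=F(\mathbf g)\in\mathbb R^m$. Here $m\to\infty$, the vector $\mathbf g$ is standard Gaussian, the map $F$ is deterministic and $C$-Lipschitz in the Euclidean norms, and $\mathbb E|\mathbf Y|^4\le C$.

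Let $\phi$ satisfy Eq. (1). Then $\phi(\mathbf X)\simeq\phi(\mathbf Y)$, and almost surely
$$
\|\nabla(\phi\circ F)(\mathbf g)\|\le C(1+|\mathbf Y|)/\sqrt m.
$$
Lemma 6 gives $\mathbb E|\phi(\mathbf Y)-\mathbb E\phi(\mathbf Y)|\le C/\sqrt m$, and so $\mathbf X\cong\mathbf Y$. This proves (a), (c), the first form of (b), and the second form of (b) for $\ell=1$.

For the second form of (b) with $\ell\ge2$, let $\mathbf Y$ be the above approximation of $\hat{\mathbf x}_\ell$, and let
$$
\mathbf Y'=c_\ell\,\sigma_{\ell-1}(\mathbf x_{\ell-1})+d_\ell\mathbf z'_\ell\simeq\mathbf Y.
$$
The vector $\mathbf z'_\ell$ is independent of $\mathbf x_{\ell-1}$ by Proposition 4. We have $|\mathbf x_1|=\bar\tau_1|\mathbf z_1|$, and $|\mathbf x_k|\le C(1+|\mathbf x_{k-1}|)|\mathbf z_k|$ for $k\ge2$, with $\mathbf z_k$ independent of $\mathbf x_{k-1}$. Hence $\mathbb E|\mathbf Y'|^4\le C$. By Eq. (1), the difference $\phi(\mathbf Y')-\phi(\mathbf Y)$ tends to zero in probability and is bounded in $L^2$, so it tends to zero in $L^1$. Therefore
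$$
\phi(\hat{\mathbf x}_\ell)\simeq\mathbb E\phi(\mathbf Y)\simeq\mathbb E\phi(\mathbf Y'),
$$
as required. Since $\phi(\mathbf Y')-\mathbb E\phi(\mathbf Y)\to0$ in $L^1$, the conclusion also holds if the last expectation is taken conditionally on $\mathbf x_{\ell-1}$. $\square$
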